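# Sharp bounds for the ill-posedness of parametrical systems of generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The well-posedness of a generalized vector quasi-equilibrium problem with parameter $p$ is tested by the vanishing of a limit $a(p)$ of Kuratowski noncompactness measures. A second limit $A(p)\ge a(p)$ plays the same role when the parameter is perturbed. We compare these two numbers when they need not vanish. Under a one-sided continuity assumption in the parameter, $A(p)\le K(X)a(p)$ outside a meager set of parameters, where $K(X)\in[1,2]$ is an isometric invariant of the underlying complete metric space $X$. For every $X$, this is the least valid constant in $[1,\infty)$. If $X$ has separable types, in particular if $X$ is stable, then $K(X)$ is the supremum of the ratios of the Kuratowski measure to the separation measure. This formula fails for a renorming of $\ell_2$. The constant is $\sqrt2$ for infinite-dimensional Hilbert spaces, $2^{1-1/r}$ for $\ell_r$ and $\max\{2^{1/r},2^{1-1/r}\}$ for $L_r[0,1]$, where $1\le r<\infty$.

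**MSC:** Primary 49K40; 47H08; secondary 90C31; 46B20

**Keywords:** well-posedness; generalized vector quasi-equilibrium problem; parametrical system; noncompactness measure; sharp constant

## 1 Introduction and preliminaries

Well-posedness in the sense of Tykhonov [1] requires approximate solutions to converge to a solution. Furi and Vignoli [2] expressed its generalized form through the Kuratowski measure $\alpha$ of the approximating solution sets, and Zolezzi [3] allowed the problem to be perturbed along the approximation. Criteria based on $\alpha$ are now available for many equilibrium problems and variational inequalities; see, for example, [4–6].

For generalized vector quasi-equilibrium problems (in short, GVQEPs), Qu and Cheng [5] gave two such criteria. Under suitable assumptions, a solvable problem with parameter $p$ is generalized well-posed exactly when the first of the numbers
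$$a(p)=\lim_{\varepsilon\downarrow0}\alpha\big(\Omega_1^p(\varepsilon)\big),\qquad A(p)=\lim_{\varepsilon,\delta\downarrow0}\alpha\big(\Omega_1^p(\varepsilon,\delta)\big)$$
is zero. The second number tests the parametrical system in the same way. Here $\Omega_1^p(\varepsilon)$ is the set of $\varepsilon$-solutions, and $\Omega_1^p(\varepsilon,\delta)$ also admits an error $\delta$ in the parameter. In [5, Example 5.2] one has $a(0)=0$ and $A(0)=\infty$.

These criteria only record whether the limits vanish. A positive limit, however, measures how far approximating sequences can be from compactness. This suggests the following question: *by what factor can errors in the parameter increase the ill-posedness of a problem, at a typical parameter?*

We show that the answer is determined by the geometry of the space $X$ of unknowns. Under the one-sided continuity assumption (c1) of Section 2,
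$$a(p)\le A(p)\le K(X)\,a(p)$$
outside a meager set. The constant $K(X)$ is defined by the metric alone, never exceeds $2$, and cannot be replaced by a smaller constant in $[1,\infty)$. Thus parameter errors generically add nothing in $\ell_1$. They can multiply the ill-posedness by $\sqrt2$ in Hilbert space, even for linear monotone variational inequalities, and in $L_1$ the best factor is $2$.

The closest earlier results known to us are qualitative. Fort [7] proved that a lower semi-continuous mapping with compact values in a metric space is continuous outside a meager set; see [8, 9] for developments. Our Lemma 2.1 is a quantitative statement of this kind for noncompact values. Topalova and Zlateva [10, Proposition 3.1] showed that strong minima are stable in uniformly epi-continuous families. Assumption (c1) corresponds to the pointwise half of their hypothesis, and we do not assume the uniform half. Other Baire category theorems have been made quantitative in [11].

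Comparisons between noncompactness measures of a single set are classical [12], and our upper estimates in $\ell_r$ and $L_r$ follow the arguments of [12, 13]. Types and stability were introduced by Krivine and Maurey [14], and separability of the types was studied in [15].

Section 2 contains the generic inequality and Section 3 its sharpness. The constant is computed in Section 4. Section 5 describes what remains true without (c1).

We use the setting of [5]. Let $(X,d)$ be a complete metric space, $Z$ a Hausdorff space, $Y$ a real Hausdorff topological vector space and $(\Phi,\tilde d)$ a metric space. Let $E\subset X$ and $F\subset Z$ be nonempty and closed. For $x\in E$, let $C(x)\subset Y$ be a proper closed convex cone and let $e(x)\in\operatorname{int}C(x)$. The mappings $P:E\to2^E$, $Q:E\to2^F$ and $h:E\times F\times\Phi\to2^Y$ have nonempty values. A *system in $X$* is the family of problems
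$$(\mathrm{GVQEP})_p\qquad\text{find }x\in P(x)\text{ with }h(x,z,p)\cap(-\operatorname{int}C(x))=\emptyset\text{ for all }z\in Q(x),$$
where $p\in\Phi$. The solution sets are denoted by $\Omega^p$. The system is called *scalar* if $Y=\mathbb R$, $C(x)=\mathbb R_+$ and $e(x)=1$.

For $\varepsilon\ge0$, the set $\Omega_1^p(\varepsilon)$ consists of those $x\in E$ for which
$$d(x,P(x))\le\varepsilon,\qquad h(x,z,p)\cap(-\varepsilon e(x)-\operatorname{int}C(x))=\emptyset\quad\text{for all }z\in Q(x).$$
It increases with $\varepsilon$. Put $\Omega_1^p(\varepsilon,\delta)=\bigcup\{\Omega_1^q(\varepsilon):\tilde d(q,p)\le\delta\}$. Closed balls are written $B[x,s]$, and $d(x,\emptyset)=\infty$.

**Definition 1.1** The *Kuratowski measure* $\alpha(S)$ of $S\subset X$ is the infimum of all $R>0$ such that $S$ is a finite union of sets of diameter at most $R$. The *separation measure* $\beta(S)$ is the supremum of all $s\ge0$ such that $S$ contains a sequence with $d(x_i,x_j)\ge s$ for $i\ne j$. Both are $0$ for the empty set and $\infty$ for unbounded sets.

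We recall from [12] that $\beta\le\alpha\le2\beta$ and $\alpha(S\cup T)=\max\{\alpha(S),\alpha(T)\}$. Passing to an $\varepsilon$-neighborhood increases either measure by at most $2\varepsilon$. In a Banach space, a set and its closed convex hull have the same measure $\alpha$.

An ultrafilter on $X$ will be called *$R$-large* if $\alpha(S)>R$ for all its members $S$.

**Lemma 1.1** *Let $R>0$ and $n\in\mathbb N$.*

(i) *If $S$ is not a union of $n$ sets of diameter at most $R$, then some finite subset of $S$ has the same property. This applies whenever $\alpha(S)>R$.*

(ii) *If $S_1\supset S_2\supset\cdots$ and $\alpha(S_j)>R$ for all $j$, then some $R$-large ultrafilter contains every $S_j$.*

(iii) *The image of a continuous odd mapping from the unit sphere of $\mathbb R^n$ into the unit sphere of a normed space is not a union of $n$ sets of diameter less than $2$.*

*Proof* For (i), apply the de Bruijn–Erdős coloring theorem [16] to the graph joining points at distance greater than $R$. For (ii), the sets $S_j\setminus T$ with $\alpha(T)\le R$ form a filter base, and every ultrafilter containing them is $R$-large. For (iii), apply the Lusternik–Schnirelmann–Borsuk theorem to the preimages of the closures of the covering sets. □

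## 2 Generic comparison of the indices of ill-posedness

In this section we introduce the constant $K(X)$ and prove the upper estimate.

**Definition 2.1** The *indices of ill-posedness* at $p$ are the numbers $a(p)$ and $A(p)$ of Section 1, together with
$$b(p)=\lim_{\varepsilon\downarrow0}\beta\big(\Omega_1^p(\varepsilon)\big).$$
The limits exist in $[0,\infty]$ by monotonicity, and $b(p)\le a(p)\le A(p)$.

**Remark 2.1** (i) If $A(p)>0$, then $A(p)$ is the largest value of $\alpha(\{x_n:n\in\mathbb N\})$ over sequences $x_n\in\Omega_1^p(\varepsilon_n,\delta_n)$ with $\varepsilon_n,\delta_n\to0$. Indeed, each $\Omega_1^p(\varepsilon,\delta)$ with $\varepsilon,\delta>0$ contains a tail of such a sequence. Conversely, let $R_n>0$ increase strictly to $A(p)$. By Lemma 1.1(i), choose a finite subset of $\Omega_1^p(1/n,1/n)$ which is not a union of $n$ sets of diameter at most $R_n$, and list these subsets consecutively.

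(ii) If $0\in h(x,Q(x),p)$ for all $x$ and $p$, then the type II approximating solution sets of [5] coincide with the sets above. In that case the results apply to them as well.

**Definition 2.2** Let $R,s>0$. A nonempty family $\mathcal S$ of subsets of $X$ is an *$(R,s)$-family* if

(i) $\alpha(S)>R$ for every $S\in\mathcal S$;

(ii) for every $S\in\mathcal S$ and $x\in S$, the set $S\cap B[x,s]$ contains a member of $\mathcal S$.

Put
$$K(X)=\sup\big(\{1\}\cup\{R/s:\ X\text{ has an }(R,s)\text{-family}\}\big).$$

Since $\alpha(B[x,s])\le2s$, we have $1\le K(X)\le2$. Also, $K(X_1)\le K(X_2)$ if $X_1$ embeds isometrically in $X_2$.

For a set-valued mapping $G$, write $G(V)=\bigcup_{p\in V}G(p)$.

**Lemma 2.1** *Let $\Phi$ be a topological space, and let $G:\Phi\to2^X$ be such that $\{p:x\in G(p)\}$ is open for every $x\in X$. Let $s>0$ and $R>K(X)s$. Then, with the exception of a meager set, every $p$ with $\beta(G(p))<s$ has a neighborhood $V$ with $\alpha(G(V))\le R$.*

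*Proof* The set $N$ of points having no such neighborhood is closed. Put $U=\operatorname{int}N$. Since $N\setminus U$ is nowhere dense, it suffices to show that $\beta(G(p))\ge s$ on $U$ outside a meager set. We may assume that $U\neq\emptyset$.

For a finite set $J\subset X$, put
$$G_J(V)=G(V)\setminus\bigcup_{y\in J}B[y,s].$$
Call a pair $(W,J)$ *admissible* if $W\subset U$ is nonempty and open and the following hold:

1° distinct points of $J$ are at distance greater than $s$, and $J\subset G(p)$ for all $p\in W$;

2° $\alpha(G_J(V))>R$ for every nonempty open $V\subset W$.

The pair $(U,\emptyset)$ is admissible. Admissibility is preserved when $W$ is replaced by a nonempty open subset.

We claim that every admissible pair $(W,J)$ has an *extension*, that is, an admissible pair $(W',J\cup\{x\})$ with $W'\subset W$ and $x\notin J$. Suppose not, and consider
$$\mathcal S=\{G_J(V)\setminus T:\ V\subset W\text{ nonempty and open},\ T\subset X,\ \alpha(T)\le R\}.$$
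By 2°, all members of $\mathcal S$ have measure $\alpha$ greater than $R$. Let $x\in S=G_J(V)\setminus T$. The set $W'=\{p\in V:x\in G(p)\}$ is nonempty and open, and $(W',J\cup\{x\})$ satisfies 1°. It must therefore violate 2°. So there is a nonempty open $V'\subset W'$ for which $T'=G_{J\cup\{x\}}(V')$ satisfies $\alpha(T')\le R$. Then $G_J(V')\setminus(T\cup T')$ belongs to $\mathcal S$ and lies in $S\cap B[x,s]$. Hence $\mathcal S$ is an $(R,s)$-family, contrary to $R>K(X)s$. The claim follows.

We finish with the construction familiar from the Banach–Mazur game [17]. Let $\mathcal A_0=\{(U,\emptyset)\}$. For each $(W,J)\in\mathcal A_n$, choose a maximal collection of extensions whose open sets are pairwise disjoint, and let $\mathcal A_{n+1}$ consist of all the chosen pairs. By the claim and maximality, the open sets chosen for $(W,J)$ have dense union in $W$. Thus the open sets of $\mathcal A_n$ are pairwise disjoint, and their union $U_n$ is dense in $U$.

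A point $p\in\bigcap_nU_n$ determines an infinite sequence of successive extensions. By 1°, $G(p)$ then contains an infinite set with mutual distances greater than $s$, so $\beta(G(p))\ge s$. The set $\bigcup_n(U\setminus U_n)$ is meager. □

We use the following assumption.

(c1) If $p\in\Phi$, $0\le\varepsilon<\varepsilon'$ and $x\in\Omega_1^p(\varepsilon)$, then $d(x,\Omega_1^q(\varepsilon'))\to0$ as $q\to p$.

The next proposition shows that (c1) requires neither continuity nor uniformity with respect to $x$.

**Proposition 2.1** *Each of the following conditions implies* (c1).

(c2) *For every $x\in E$, the set $Q(x)$ is compact and $h(x,\cdot,\cdot)$ is upper semi-continuous on $Q(x)\times\Phi$.*

(c3) *For all $x\in E$, $p\in\Phi$ and $\eta>0$, there is a neighborhood $V$ of $p$ such that $h(x,z,q)\subset h(x,z,p)-\eta e(x)+C(x)$ for all $z\in Q(x)$ and $q\in V$.*

*Proof* Let $x\in\Omega_1^p(\varepsilon)$. We show that $x\in\Omega_1^q(\varepsilon')$ for $q$ near $p$. The closed set $-\varepsilon'e(x)-C(x)$ lies in $-\varepsilon e(x)-\operatorname{int}C(x)$, so it misses $h(x,Q(x),p)$. Under (c2), the tube lemma shows that it misses $h(x,Q(x),q)$ for $q$ near $p$. Under (c3), take $\eta=\varepsilon'-\varepsilon$ and use $C(x)+\operatorname{int}C(x)\subset\operatorname{int}C(x)$. □

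**Theorem 2.1** *If a system in $X$ satisfies* (c1), *then*
$$A(p)\le K(X)\,b(p)\le K(X)\,a(p)$$
*for all $p$ outside a meager subset of $\Phi$.*

*Proof* For $\varepsilon>0$, define
$$G_\varepsilon(p)=\{x\in X:\ d(x,\Omega_1^p(\varepsilon_0))<\varepsilon\text{ for some }0\le\varepsilon_0<\varepsilon\}.$$
Suppose that $d(x,y)<\varepsilon$ with $y\in\Omega_1^p(\varepsilon_0)$. Applying (c1) to $y$, with a tolerance strictly between $\varepsilon_0$ and $\varepsilon$, gives $x\in G_\varepsilon(q)$ for $q$ near $p$. So Lemma 2.1 applies to $G_\varepsilon$. Moreover,
$$\Omega_1^p(\varepsilon/2)\subset G_\varepsilon(p),\qquad\beta(G_\varepsilon(p))\le\beta(\Omega_1^p(\varepsilon))+2\varepsilon.\tag{2.1}$$

Discard the exceptional sets of Lemma 2.1 for all positive rationals $\varepsilon,R,s$ with $R>K(X)s$. Let $p$ be a remaining point with $b(p)<\infty$. Take rationals $s>b(p)$ and $R>K(X)s$. By (2.1), $\beta(G_\varepsilon(p))<s$ for a small rational $\varepsilon$. Hence $\alpha(G_\varepsilon(V))\le R$ for some neighborhood $V$ of $p$, and (2.1) gives $A(p)\le R$. Now let $R\downarrow K(X)s$ and $s\downarrow b(p)$. □

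**Remark 2.2** (i) The metric of $\Phi$ was not used. The theorem holds for any topological space $\Phi$, with $A(p)$ defined as the infimum of $\alpha(\bigcup_{q\in V}\Omega_1^q(\varepsilon))$ over $\varepsilon>0$ and neighborhoods $V$ of $p$.

(ii) The exceptional set cannot be omitted, since [5, Example 5.2] satisfies (c1).

## 3 Sharpness of the constant

In this section every $(R,s)$-family is converted into a system on $[0,1]$ with $a(p)\le s$ and $A(p)\ge R$ for all $p$.

**Lemma 3.1** *Suppose that $X$ has an $(R,s)$-family. Then there is a tree $M=\bigcup_{n\ge0}M_n$ of distinct points of $X$, with levels $M_n$ and $M_0=\{x_0\}$, in which every $x$ has a finite set $N_x$ of immediate successors, such that:*

(i) *for $x\in M_n$, the set $N_x$ is not a union of $n+1$ sets of diameter at most $R$;*

(ii) *the set $D_x$ of all proper descendants of $x$ lies in $B[x,s]$;*

(iii) *if $x\ne x'$, then $d(y,y')>R/2$ for all $y\in N_x$ and $y'\in N_{x'}$.*

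*In particular, $M$ is bounded and countable, and $\{D_x:x\in M\}$ is an $(R',s)$-family for every $0<R'<R$.*

*Proof* Let $\mathcal S$ be the given family. Choose $x_0$ in one of its members, and choose $S_{x_0}\in\mathcal S$ inside $B[x_0,s]$. We treat the points one at a time, level by level.

When $x\in M_n$ is treated, remove from $S_x$ the closed balls of radius $R/2$ around the finitely many points already chosen. The remainder still has measure $\alpha$ greater than $R$. By Lemma 1.1(i), it contains a finite set $N_x$ satisfying (i). For each $y\in N_x$, choose $S_y\in\mathcal S$ inside $S_x\cap B[y,s]$.

Property (iii) holds by construction, and (ii) follows from $D_x\subset S_x$. Finally, (i) gives $\alpha(D_x)\ge R$, and $D_y\subset D_x\cap B[y,s]$ for $y\in D_x$. □

**Theorem 3.1** *Let $1\le k<K(X)$. There is a scalar system in $X$, with $\Phi=[0,1]$ and $E$ bounded, such that:*

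(i) *$P$ and $Q$ are continuous and compact-valued, and $h$ is single-valued and locally Lipschitz, so that* (c1) *holds;*

(ii) *all the problems have the same unique solution;*

(iii) *$A(p)>k\,a(p)$ for every $p\in[0,1]$.*

*Proof* Take an $(R,s)$-family with $R>ks$, and let $M$ be the tree of Lemma 3.1. Put $I_{x_0}=(0,1)$. Given $I_x$, cut it into disjoint open intervals $I_y$, $y\in N_x$, of equal length, omitting only the division points. Each $N_x$ has at least two points. Hence the intervals of level $n$ have length at most $2^{-n}$, and their closures cover $[0,1]$. Let $p_x$ be the midpoint of $I_x$ and $l_x$ half its length.

Let $Z=X$ and $E=F=B[x_0,s]$, and define
$$\rho(u,p)=\min\Big\{1,\ d(u,x_0),\ \inf_{n\ge1,\ x\in M_n}\Big(\frac1n+\frac{8\,d(u,x)}R+\frac{|p-p_x|}{l_x}\Big)\Big\}.$$
The term belonging to $x$ can be less than $1$ only if $d(u,x)<R/8$ and $p\in I_x$. As $u$ ranges over a ball of radius $R/8$, the relevant points $x$ are at mutual distances less than $R/2$. By Lemma 3.1(iii), there are only finitely many of them. Thus $\rho$ is locally Lipschitz, and $\rho(u,p)=0$ exactly when $u=x_0$.

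Put
$$P(u)=\{u\},\qquad Q(u)=\{u,x_0\},\qquad h(u,z,p)=\{\rho(z,p)-\rho(u,p)\}.$$
Then $\Omega_1^p(\varepsilon)=\{u\in E:\rho(u,p)\le\varepsilon\}$ and $\Omega^p=\{x_0\}$. Together with Proposition 2.1, this proves (i) and (ii).

For $\varepsilon<1$,
$$\Omega_1^p(\varepsilon)\subset B[x_0,\varepsilon]\cup\bigcup\{B[x,\varepsilon R/8]:\ p\in I_x\}.$$
The points $x$ with $p\in I_x$ form a chain in $M$, so their mutual distances are at most $s$. Therefore $a(p)\le s$.

Now let $\varepsilon,\delta>0$. For every sufficiently large $n$, there is $x\in M_n$ with $I_x\subset[p-\delta,p+\delta]$, and $\rho(y,p_y)\le1/(n+1)\le\varepsilon$ for all $y\in N_x$. Hence $N_x\subset\Omega_1^p(\varepsilon,\delta)$. Lemma 3.1(i) gives $\alpha(\Omega_1^p(\varepsilon,\delta))\ge R$. Consequently $A(p)\ge R>ks\ge k\,a(p)$. □

**Corollary 3.1** *For every complete metric space $X$, the number $K(X)$ is the least $k\ge1$ such that every system in $X$ satisfying* (c1) *has $A(p)\le k\,a(p)$ outside a meager set.*

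## 4 Computation of the constant

In this section $K(X)$ is compared with a quantity that involves only single sets:
$$\kappa(X)=\sup\big(\{1\}\cup\{\alpha(S)/\beta(S):\ S\subset X,\ 0<\beta(S)<\infty\}\big).$$

### 4.1 Spaces with separable types

**Definition 4.1** Let $M\subset X$ be bounded and countable. The *type* of an ultrafilter $\mathcal U$ containing $M$ is the function
$$t_{\mathcal U}(x)=\lim_{y,\mathcal U}d(x,y),\qquad x\in M.$$
The space $X$ *has separable types* if, for every such $M$, these functions form a norm separable subset of $\ell_\infty(M)$.

The space $X$ is *stable* if $\lim_m\lim_nd(x_m,y_n)=\lim_n\lim_md(x_m,y_n)$ for bounded sequences whenever both sides exist. Hilbert spaces, $\ell_r$ and $L_r$, $1\le r<\infty$, are stable [14].

Stable spaces have separable types. Indeed, by Grothendieck's double limit criterion [18], the set $\{d(\cdot,y):y\in M\}$ is relatively weakly compact in $\ell_\infty(M)$. Every type is therefore a weak limit of these countably many functions, and it lies in their closed linear span.

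**Theorem 4.1** *One always has $\kappa(X)\le K(X)$. If $X$ has separable types, then $K(X)=\kappa(X)$.*

*Proof* Apply Lemma 2.1 to a one-point space $\Phi$, with $G(p)=S$. It gives $\alpha(S)\le K(X)\beta(S)$, which is the first assertion.

Assume that $X$ has separable types and has an $(R_0,s)$-family. Fix $0<R<R_0$ and $\eta>0$. By Lemma 3.1, there is an $(R,s)$-family $\mathcal S$ of subsets of a bounded countable set $M$. Let $t_1,t_2,\dots$ be dense among the types on $M$. We claim that there are $j\in\mathbb N$ and $S\in\mathcal S$ with the following property:

(∗) Every $S'\in\mathcal S$ with $S'\subset S$ belongs to an $R$-large ultrafilter $\mathcal U$ with $\|t_{\mathcal U}-t_j\|_\infty\le\eta$.

Otherwise we could choose $S_1\supset S_2\supset\cdots$ in $\mathcal S$ so that no $R$-large ultrafilter containing $S_j$ has its type within $\eta$ of $t_j$. Lemma 1.1(ii) would then give an ultrafilter whose type is at distance greater than $\eta$ from every $t_j$. This contradicts density.

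For $x\in S$, apply (∗) to some $S'\subset S\cap B[x,s]$. This gives $t_j(x)\le s+\eta$. Next apply (∗) to $S'=S$, and fix the resulting ultrafilter $\mathcal U$. Then $t_{\mathcal U}\le s+2\eta$ on $S$, so
$$B[x,s+3\eta]\in\mathcal U\qquad\text{for all }x\in S.$$
Since $\mathcal U$ is $R$-large, Lemma 1.1(i) lets us choose successively finite sets
$$\Lambda_n\subset S\cap\bigcap\{B[x,s+3\eta]:\ x\in\Lambda_1\cup\dots\cup\Lambda_{n-1}\}$$
such that $\Lambda_n$ is not a union of $n$ sets of diameter at most $R$.

Their union $\Lambda$ has $\alpha(\Lambda)\ge R$. Every infinite subset of $\Lambda$ contains distinct points from two different sets $\Lambda_n$, so $\beta(\Lambda)\le s+3\eta$. Therefore $\kappa(X)\ge R/(s+3\eta)$. Let $\eta\downarrow0$ and $R\uparrow R_0$. □

The next lemma is used to estimate $\kappa(X)$.

**Lemma 4.1** *Let $\alpha(S)>R>0$ and $\beta(S)<s$. Let $\mathcal U$ be an $R$-large ultrafilter containing $S$. Then no ball $B[c,R/2]$ belongs to $\mathcal U$, while*
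$$S_0=\{x\in S:\ B[x,s]\in\mathcal U\}\in\mathcal U.$$

*Proof* The first assertion follows from $\alpha(B[c,R/2])\le R$. If $S\setminus S_0\in\mathcal U$, we can choose successively $x_n\in S\setminus S_0$ outside the balls $B[x_i,s]$, $i<n$. This contradicts $\beta(S)<s$. □

### 4.2 Classical Banach spaces

**Theorem 4.2** *Let $1\le r<\infty$. Then*

(i) *$K(H)=\sqrt2$ for every infinite-dimensional Hilbert space $H$;*

(ii) *$K(\ell_r)=2^{1-1/r}$;*

(iii) *$K(L_r[0,1])=\max\{2^{1/r},2^{1-1/r}\}$;*

(iv) *$K(c_0)=K(\ell_\infty)=K(C[0,1])=2$.*

*Proof* *Lower bounds.* Suppose that $g_n$, $n\in\mathbb N$, are continuous odd mappings from the unit sphere of $\mathbb R^n$ into that of $X$. Suppose also that points in different images are always at distance $\theta>0$. The union of the images has $\alpha=2$ by Lemma 1.1(iii). It has $\beta=\theta$, because each image is compact. Hence $K(X)\ge\kappa(X)\ge2/\theta$.

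The unit spheres of disjoint blocks of $n$ coordinates give $\theta=2^{1/r}$ in $\ell_r$ and $\theta=1$ in $c_0$. By isometric embedding, these bounds pass from $\ell_2$ to $H$, from $\ell_r$ to $L_r$, and from $c_0$ to $\ell_\infty$ and $C[0,1]$.

In $L_r$ we may also take $g_n(u)=\operatorname{sgn}\langle u,\xi_n\rangle$, where the $\xi_n:[0,1]\to\mathbb R^n$ are independent standard Gaussian vectors. Continuity follows from dominated convergence. Functions in different images are independent symmetric signs, so $\theta=2^{1-1/r}$.

Since $K(X)\le2$, this already settles (iv) and the case $r=1$ of (iii).

*Upper bounds.* The remaining spaces are stable, so it suffices to bound $\kappa$. Let $S,R,s,\mathcal U$ be as in Lemma 4.1.

In $\ell_r$, let $c$ be the coordinatewise limit along $\mathcal U$. Then $\lambda=\lim_{y,\mathcal U}\|y-c\|\ge R/2$. Approximation by finitely supported vectors gives
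$$\lim_{y,\mathcal U}\|y-x\|^r=\lambda^r+\|x-c\|^r.$$
For $x\in S_0$, the left side is at most $s^r$. Taking the limit in $x$ along $\mathcal U$ yields $2\lambda^r\le s^r$, so $R\le2^{1-1/r}s$. In $H$ the same argument applies with the weak limit and $r=2$.

In $L_r$, $1<r<\infty$, put $\nu=\max\{r,r/(r-1)\}$. We use the inequality of Wells and Williams [19, Section 15] in the following form. For $y_1,\dots,y_n\in L_r$ with arithmetic mean $m_n$,
$$\frac2n\sum_{i}\|y_i-m_n\|^\nu\le\frac1{n^2}\sum_{i,j}\|y_i-y_j\|^\nu.\tag{4.1}$$
Let $c$ be the weak limit along $\mathcal U$. The weak topology is metrizable on bounded sets. Hence Lemma 4.1 lets us choose successively $y_n\in S_0$ with
$$y_n\rightharpoonup c,\qquad\|y_n-c\|>R/2,\qquad\|y_n-y_i\|\le s\quad(i<n).$$
By the Banach–Saks theorem, we may pass to a subsequence with $m_n\to c$ in norm. Then (4.1) gives $2(R/2)^\nu\le s^\nu$. Thus $R\le2^{1-1/\nu}s$, which is the bound in (iii). □

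The factor $\sqrt2$ is attained by linear monotone variational inequalities.

**Example 4.1** Let $X$ be the orthogonal sum of the Euclidean spaces $\mathbb R^n$, $n\ge2$, and put
$$E=F=\Big\{x=(x_n):\ \sum_n\|x_n\|\le1\Big\}.$$
Using Peano curves, choose continuous mappings $u_n:[0,1]\to\mathbb R^n$ which carry each interval $[(j-1)/n,j/n]$ onto the unit sphere. Define
$$(T(p)x)_n=x_n-\Big(1-\frac1n\Big)\langle x_n,u_n(p)\rangle u_n(p).$$
The operators $T(p)$ are symmetric, positive, injective and of norm $1$, and $p\mapsto T(p)x$ is continuous for every $x$.

Consider the scalar system on $\Phi=[0,1]$ with $P(x)=Q(x)=E$ and $h(x,z,p)=\{\langle T(p)x,z-x\rangle\}$. It satisfies (c3), and $\Omega^p=\{0\}$.

If $x\in\Omega_1^p(\varepsilon)$, then the choice $z=0$ gives
$$\Big\|x-\sum_n\langle x_n,u_n(p)\rangle u_n(p)\Big\|^2\le\langle T(p)x,x\rangle\le\varepsilon.$$
So $x$ lies within $\sqrt\varepsilon$ of the closed convex hull of $\{\pm u_n(p):n\ge2\}$. This hull has measure $\alpha$ equal to $\sqrt2$.

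Conversely, $\|T(p)u_n(p)\|=1/n$, so $u_n(p)\in\Omega_1^p(2/n)$. For all large $n$, therefore, $\Omega_1^p(\varepsilon)$ contains $u_n(p)$, and $\Omega_1^p(\varepsilon,\delta)$ contains the whole unit sphere of $\mathbb R^n$. By Lemma 1.1(iii) and $\operatorname{diam}E=2$,
$$a(p)=b(p)=\sqrt2,\qquad A(p)=2\qquad\text{for every }p\in[0,1].$$

### 4.3 Two renormings of Hilbert space

In this subsection $|\cdot|$ denotes the Hilbert norm. The upper bounds above were obtained by enclosing sets in balls. The first example shows that Theorem 4.1 gives the exact constant in a case where that method gives only the bound $2$.

**Example 4.2** Let $X$ be Bynum's space [20], that is, $\ell_2$ with the norm $\|x\|=\max\{|x^+|,|x^-|\}$. The coordinate vectors are at mutual distance $1$, and finitely many balls of radius less than $1$ cannot cover them. Nevertheless, $K(X)=\sqrt2$.

To see this, let $\mathcal U$ contain a bounded set and have weak limit $c$. Let $\lambda$ and $\mu$ be the limits of $|(y-c)^+|$ and $|(y-c)^-|$ along $\mathcal U$. Approximation by finitely supported vectors gives
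$$\lim_{y,\mathcal U}\|y-x\|=\max\Big\{\big(|(c-x)^+|^2+\lambda^2\big)^{1/2},\ \big(|(c-x)^-|^2+\mu^2\big)^{1/2}\Big\}.$$
The right side is Lipschitz in $(c,\lambda,\mu)$, uniformly in $x$. So $X$ has separable types.

In the situation of Lemma 4.1, taking the limit in $x$ gives $(\lambda^2+\mu^2)^{1/2}\le s$. Since $|(v-w)^+|\le|v^+|+|w^-|$, the ultrafilter has members of diameter at most $\lambda+\mu+\eta$ for every $\eta>0$. Hence $R\le\lambda+\mu\le\sqrt2\,s$, and Theorem 4.1 gives $K(X)\le\sqrt2$. Equality holds because $(x_1,x_2,\dots)\mapsto(x_1,-x_1,x_2,-x_2,\dots)$ embeds $\ell_2$ isometrically in $X$.

The second renorming shows that the assumption on types cannot be omitted from Theorem 4.1.

**Theorem 4.3** *There is a Banach space $X$ isomorphic to $\ell_2$ with $K(X)=2$ and $\kappa(X)\le25/13$.*

*Proof* We build a tree from an abstract root of level $0$. To each node $t$ of level $n$, attach a new Euclidean space $H_t$ of dimension $n+1$. By Lemma 1.1(i) and (iii), there is a finite set of unit vectors of $H_t$ which is not a union of $n+1$ sets of diameter at most $2-1/(n+1)$. Take these vectors as the immediate successors of $t$.

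Let $H$ be the orthogonal sum of all the $H_t$. Let $M\subset H$ be the set of nodes other than the root, and let $D_x$ be the set of proper descendants of $x$. Distinct comparable nodes are orthogonal. If $x$ and $x'$ are incomparable, then $D_x\perp D_{x'}$. Put
$$\Delta=\{\pm(x-x'):\ x\in M,\ x'\in D_x\}.$$
Let $X$ be $H$ with the norm $\|\cdot\|$ whose unit ball is the closed convex hull of $\Delta$ and the Hilbert unit ball. Then $|v|/\sqrt2\le\|v\|\le|v|$, and
$$|v|^2\le\|v\|\max\Big\{|v|,\ \sup_{w\in\Delta}\langle v,w\rangle\Big\}.\tag{4.2}$$

For $v\in H_t$, the maximum in (4.2) equals $|v|$, so the two norms agree on $H_t$. Hence $\alpha(D_x)=2$ in $X$. Comparable nodes are at distance at most $1$ in $X$. Thus $\{D_x:x\in M\}$ is an $(R,1)$-family for every $0<R<2$, and $K(X)=2$.

Put $\eta=1/25$ and $\gamma=2\sqrt\eta+2\eta<1/2$. Suppose that $\kappa(X)>25/13=2/(1+\eta)$. After scaling, there is a set $S$ with $\alpha(S)>2$ and $\beta(S)<1+\eta$. Take a $2$-large ultrafilter $\mathcal U$ containing $S$. After a translation, its weak limit is $0$. By Lemma 4.1,
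$$S_1=\{y\in S:\ \|y\|>1,\ B[y,1+\eta]\in\mathcal U\}\in\mathcal U.$$

Fix $y\in S_1$. Choose $n$ so that the orthogonal projection $\pi$ onto the sum of the spaces $H_t$ of level at most $n$ satisfies $|y-\pi y|\le\eta$. This projection has finite rank, and $|y|>1$. Hence all $y'$ in some member of $\mathcal U$ satisfy
$$|y'|>1,\qquad\|y-y'\|\le1+\eta,\qquad|\pi y'|\le\eta,\qquad|y-y'|^2>2.$$
For $v=y-y'$ we have $\|v\|<|v|$. So (4.2) provides $w\in\Delta$ with $\langle v,w\rangle\ge(1-\eta)|v|^2$. Since $|w|^2=2$,
$$|v-w|^2\le2-(1-2\eta)|v|^2\le4\eta.$$
It follows that
$$|\pi w-y|\le\gamma,\qquad|(w-\pi w)+y'|\le\gamma.$$
In particular, neither $\pi w$ nor $w-\pi w$ is zero. Write $w=\sigma(x-x')$ with $\sigma=\pm1$ and $x'\in D_x$. Then necessarily $\pi x=x$ and $\pi x'=0$, so
$$|y-\sigma x|\le\gamma,\qquad|y'-\sigma x'|\le\gamma.$$

Only finitely many nodes satisfy $\pi x=x$. Therefore one pair $(\sigma_y,x_y)$ serves for all $y'$ in some member of $\mathcal U$. We conclude that $|y-\sigma_yx_y|\le\gamma$, and that the set of points within Hilbert distance $\gamma$ of $\sigma_yD_{x_y}$ belongs to $\mathcal U$.

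Any two members of $\mathcal U$ intersect, whereas orthogonal unit vectors are at Hilbert distance $\sqrt2>2\gamma$. Hence the nodes $x_y$, $y\in S_1$, are pairwise comparable. Each of the sets $\{y\in S_1:\sigma_y=1\}$ and $\{y\in S_1:\sigma_y=-1\}$ therefore has diameter at most $1+2\gamma<2$ in $X$. This contradicts $\alpha(S_1)>2$. □

## 5 Relations between the indices without (c1)

In this section we consider systems that need not satisfy (c1). Assumptions (a2)–(a5) and (a9) of [5] require that $h$ and $Q$ be lower semi-continuous, that $P$ be compact-valued and upper semi-continuous, that $x\mapsto Y\setminus(-\operatorname{int}C(x))$ be upper semi-continuous, and that $e$ be continuous. They do not suffice for the conclusion of Theorem 2.1.

**Example 5.1** Let $X=Z=E=F=\{0,1,2,\dots\}$ carry the discrete metric. Let $q_1,q_2,\dots$ be distinct and dense in $\Phi=[0,1]$. Put $\rho(0,p)=0$, $\rho(n,q_n)=1/n$ for $n\ge1$, and $\rho=1$ elsewhere. The scalar system with
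$$P(x)=Q(x)=\{x\},\qquad h(x,z,p)=[-\rho(x,p),0]$$
satisfies the assumptions just listed, since $\rho$ is lower semi-continuous. For $0<\varepsilon<1$ and $\delta>0$, the set $\Omega_1^p(\varepsilon)$ is finite and $\Omega_1^p(\varepsilon,\delta)$ is infinite. Thus $a(p)=0$ and $A(p)=1$ for every $p$.

Here the failure is caused by countably many of the perturbed parameters. The last theorem shows that, in the separable Borel case, it always suffices to exclude a small set of them. Its Borel hypothesis holds under the assumptions above, because the sets in question are then closed, by the argument of [5, Lemma 2.1].

**Theorem 5.1** *Let $E$ be separable, and let $\Phi$ be complete and separable. Suppose that $\{(x,p):x\in\Omega_1^p(\varepsilon)\}$ is a Borel set for every $\varepsilon>0$.*

(i) *There is a residual set $\Phi_1\subset\Phi$ such that the indices of the subsystem $\{(\mathrm{GVQEP})_p:p\in\Phi_1\}$ satisfy $A(p)\le K(X)b(p)$ at every $p\in\Phi_1$.*

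(ii) *Let $\Phi=\mathbb R^n$. For Lebesgue almost every $p$ and every $\lambda>K(X)b(p)$, there are $\varepsilon>0$ and a measurable set $V$ of density $1$ at $p$ such that $\alpha\big(\bigcup_{q\in V}\Omega_1^q(\varepsilon)\big)<\lambda$.*

*Proof* For $O$ in a countable base of $E$ and rational $\varepsilon>0$, put
$$T_{O,\varepsilon}=\{p:\ \Omega_1^p(\varepsilon)\cap O\ne\emptyset\}.$$
These sets are analytic. They therefore have the Baire property and, in case (ii), are Lebesgue measurable [21].

(i) There is a residual set $\Phi_0$ in which every $T_{O,\varepsilon}\cap\Phi_0$ is relatively open. The subsystem on $\Phi_0$ satisfies (c1). Indeed, let $p\in\Phi_0$, $x\in\Omega_1^p(\varepsilon)$ and $\varepsilon<\varepsilon'$. Choose a rational $\varepsilon''\in(\varepsilon,\varepsilon')$ and an arbitrarily small basic neighborhood $O$ of $x$. Then $p\in T_{O,\varepsilon''}$, so $\Omega_1^q(\varepsilon')$ meets $O$ for all $q\in\Phi_0$ near $p$.

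Remove from $\Phi_0$ the meager set given by Theorem 2.1, and call the remainder $\Phi_1$. It is residual in $\Phi$. This further restriction leaves $b$ unchanged and cannot increase $A$.

(ii) In the density topology of $\mathbb R^n$, the meager sets are exactly the null sets, and all measurable sets have the Baire property [17, Chapter 22]. By Remark 2.2(i), the proof of (i) applies in this topology. It gives a set $\Phi_1$ of full measure. For $p\in\Phi_1$ and $\lambda>K(X)b(p)$, the required inequality then holds for some $\varepsilon>0$ and $V=W\cap\Phi_1$, where $W$ is a density-open neighborhood of $p$. This set $V$ is measurable and has density $1$ at $p$. □
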